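# Sharp complexity of quadratic penalty methods: optimal second-order solvers and subproblem tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many second-order oracle calls a quadratic penalty method needs to reach an $\varepsilon_0$-feasible and $\varepsilon_1$-stationary point of a nonconvex equality-constrained problem. The data are three times continuously differentiable, the start is nearly feasible, and no constraint qualification is assumed. Over all penalty updates, subproblem tolerances and deterministic inner solvers that evaluate the penalty function, the best possible worst-case bound is
$$\Theta\big(\varepsilon_0^{-1/2}\varepsilon_1^{-3/2}+\varepsilon_0^{-2/3}\varepsilon_1^{-4/3}\big).$$
This improves the bound $\tilde{\mathcal O}(\varepsilon_0^{-1}\varepsilon_1^{-3/2})$ of Goyens and Grapiglia, and a parameter-free solver attains it. For $\varepsilon_0\ge\varepsilon_1$, the resulting method is optimal among all deterministic second-order methods. For $\varepsilon_0<\varepsilon_1$, penalty methods lose a factor of exact order $(\varepsilon_1/\varepsilon_0)^{1/6}$. We also show that, under a PL condition on the constraint violation, an *increasing* subproblem tolerance makes the dependence on $\varepsilon_0$ logarithmic. With short-step gradient descent, no tolerance that stays at or above $\varepsilon_1$ can do this.

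## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0,\tag{P}$$
with smooth, possibly nonconvex, $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. The quadratic penalty method (QPM) applies an unconstrained solver to
$$Q_\beta=f+\beta\phi,\qquad \phi=\tfrac12\|c\|^2,$$
for increasing values of $\beta$. Its target is an *$(\varepsilon_0,\varepsilon_1)$-KKT point*, meaning a point $x$ such that
$$\|c(x)\|\le\varepsilon_0\qquad\text{and}\qquad\|\nabla f(x)+J(x)^\top\lambda\|\le\varepsilon_1\ \text{ for some }\lambda\in\mathbb R^m,$$
where $J$ is the Jacobian of $c$.

Goyens and Grapiglia (2026) bound the total number of oracle calls of QPM, with and without a Polyak–Łojasiewicz (PL) condition on $\phi$. They insert the Lipschitz constants of $Q_\beta$, which are of order $\beta$, into the complexity bound of the inner solver. Such bounds reflect the usual objection to QPM, namely that its subproblems become ill-conditioned. Since they are only upper bounds, they leave a question open:

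> *How much does it really cost to replace the constraints by a quadratic penalty, once the penalty parameters, the tolerances and the inner solver are chosen as well as possible?*

### 1.1 Contributions

1. **An optimal second-order inner solver.** Without the PL condition, QPM with Algorithm 2 needs $\mathcal O(\varepsilon_0^{-1/2}\varepsilon_1^{-3/2}+\varepsilon_0^{-2/3}\varepsilon_1^{-4/3})$ calls (Theorem 3.5). For $\varepsilon_0=\varepsilon_1=\varepsilon$, this lowers $\tilde{\mathcal O}(\varepsilon^{-5/2})$ to $\mathcal O(\varepsilon^{-2})$. The solver uses no problem constants, and its subproblems are trust-region problems and linear systems.
2. **A matching lower bound.** No penalty update, tolerance rule or deterministic solver that evaluates $Q_\beta$ and its first two derivatives improves this order (Theorem 4.4). The first term is necessary for every deterministic second-order method. The second is specific to penalty methods, and it occurs with a convex objective, quadratic constraints and a feasible start.
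3. **The role of the tolerance.** Under the PL condition, solving the early subproblems more accurately than the late ones gives logarithmic dependence on $\varepsilon_0$ (Theorem 5.2). Lower bounds for short-step gradient descent show that the usual rules cannot achieve this, whatever nondecreasing penalty parameters they use (Theorem 5.3).

| Setting, with $\varepsilon_0\le\varepsilon_1$ | Goyens and Grapiglia (2026) | This paper |
|---|---|---|
| Second-order solver, without PL | $\tilde{\mathcal O}(\varepsilon_0^{-1}\varepsilon_1^{-3/2})$ | $\Theta(\varepsilon_0^{-2/3}\varepsilon_1^{-4/3})$ |
| Second-order solver, under PL | $\tilde{\mathcal O}(\varepsilon_0^{-1/2}\varepsilon_1^{-3/2})$ | $\mathcal O(\varepsilon_1^{-5/3}+\ell)$ |
| Short gradient steps, without PL | $\tilde{\mathcal O}(\varepsilon_0^{-2}\varepsilon_1^{-2})$ | $\Theta(\varepsilon_0^{-2}\varepsilon_1^{-2})$ |
| Short gradient steps, under PL, tolerance $\ge\varepsilon_1$ | $\tilde{\mathcal O}(\varepsilon_0^{-1}\varepsilon_1^{-2})$ | $\Theta(\varepsilon_0^{-1}\varepsilon_1^{-2})$ |
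| Short gradient steps, under PL, best tolerance | | $\mathcal O(\varepsilon_1^{-3}+\ell)$ and $\Omega(\varepsilon_1^{-3})$ |

*Table 1: Total evaluation complexity of QPM, where $\ell=\log(1/\varepsilon_0)\log(1/\varepsilon_1)$. The second row is not claimed to be sharp.*

### 1.2 Related literature

Grapiglia (2023) analyzed QPM with gradient descent. Goyens and Grapiglia (2026) added second-order solvers, the local PL condition, and a feasibility-aware tolerance, which is loose far from the feasible set. We work in their setting.

Among other high-order methods, Cartis et al. (2019) obtain $\mathcal O(\varepsilon_0^{-1/2}\varepsilon_1^{-3/2})$ for a weaker criterion, in which the stationarity residual is divided by the size of the multipliers. Birgin et al. (2016) treat unscaled conditions. Under regularity assumptions, methods that use the Jacobian directly reach $\mathcal O(\varepsilon^{-2})$ first-order calls (e.g., Zuo et al., 2026). Section 5 is about QPM itself and does not compete with those methods.

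Our solver builds on the known fact that third-order terms can be controlled without being computed. Carmon et al. (2017) used it in two-sided negative curvature steps, and Nesterov (2021) used it for convex problems. The closest result is that of He and Zhang (2026), who find stationary points in $\tilde{\mathcal O}(\varepsilon^{-4/3})$ second-order calls when the third derivative is Lipschitz continuous. Their rate corresponds to our second term, but it requires one more derivative of $f$ and $c$ than we assume. The growing shifts in Algorithm 2 are inspired by the recursive regularization of Allen-Zhu (2018).

Section 4 uses the resisting rotations of Nemirovski and Yudin (1983) and the chain function of Carmon et al. (2020). Our new hard instance borrows the shape of its one-dimensional potential from Carmon et al. (2021). It encodes a chain in quadratic constraints, in such a way that $\nabla^2\phi$ does not reveal it.

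### 1.3 Contents

Section 2 defines the method and the class of penalty methods. Section 3 proves the second-order upper bounds, and Section 4 proves the matching lower bounds. Section 5 studies the subproblem tolerance.

### Notations

Norms are Euclidean norms and the operator norms they induce. Throughout, $\varepsilon_0,\varepsilon_1\in(0,1/2]$. The positive constants $C$ and $\kappa$ may change from line to line. They, and the constants in $\mathcal O(\cdot)$, depend only on the numbers $L$ and $\Delta$ below, and on $\sigma$ and $R$ when A4 is assumed. In particular, they do not depend on $n$ or $m$.

## 2 The Quadratic Penalty Method

Up to the height of the sublevel set in A3, our assumptions are those of Goyens and Grapiglia (2026).

**A1.** The functions $f$ and $c$ are of class $C^3$, and $f\ge f_{\rm low}$. We fix $\Delta\ge\max\{1,f(x_0)-f_{\rm low}\}$.

**A2.** The initial point satisfies $\|c(x_0)\|\le\varepsilon_0/\sqrt2$.

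**A3.** The set $\mathcal L=\{x: f(x)\le f(x_0)+3\Delta\}$ is bounded. We let $L\ge1$ bound the first three derivatives of $f$ and $c$ at all points within distance $1$ of $\mathcal L$.

The PL condition is used only where stated.

**A4.** There are $R>0$ and $\sigma\in(0,1]$ such that $\|J(x)^\top c(x)\|\ge\sigma\|c(x)\|$ whenever $\|c(x)\|\le R$.

> **Algorithm 1 (QPM).** Fix $\tau\in[\varepsilon_1/2,\varepsilon_1]$. For $k=0,1,\dots$, with $\beta_k=2^k$:
> 1. Run the inner solver on $Q_{\beta_k}$ from the better of $x_k$ and $x_0$. It returns $x_{k+1}$ with $Q_{\beta_k}(x_{k+1})\le\min\{Q_{\beta_k}(x_k),Q_{\beta_k}(x_0)\}$ and $\|\nabla Q_{\beta_k}(x_{k+1})\|\le\tau$.
> 2. If $\|c(x_{k+1})\|\le\varepsilon_0$, return $x_{k+1}$.

The output is an $(\varepsilon_0,\varepsilon_1)$-KKT point with multiplier $\beta_kc(x_{k+1})$. Our lower bound covers a much larger class of methods.

**Definition 2.1 (Penalty method).** A *second-order penalty method* is a deterministic algorithm whose oracle returns the values, gradients and Hessians of $f$ and $\phi$ at any requested point. It must return $x$ such that, for some $\beta>0$,
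$$\|c(x)\|\le\varepsilon_0,\qquad\|\nabla Q_\beta(x)\|\le\varepsilon_1,\qquad Q_\beta(x)\le Q_\beta(x_0).\tag{2.1}$$

This includes QPM with any penalty update, any tolerance rule, and any deterministic solver that evaluates $Q_\beta$, $\nabla Q_\beta$ and $\nabla^2Q_\beta$. By contrast, the *full oracle* returns the values, gradients and Hessians of $f$ and of every $c_i$.

The bounds on $\beta$ in the next lemma are due to Grapiglia (2023) and Goyens and Grapiglia (2026). We set $\Lambda=6L^2\Delta$.

**Lemma 2.1.** *Under A1–A3, let $\beta$ be a penalty parameter used by Algorithm 1. Then $\beta\le8\Delta\varepsilon_0^{-2}$ and $Q_\beta(x_0)-f_{\rm low}\le3\Delta$. If $Q_\beta(x)\le Q_\beta(x_0)$ and $\|u\|\le1$, then*
$$x\in\mathcal L,\qquad\beta\|c(x)\|^2\le6\Delta,\qquad\|\nabla Q_\beta(x)\|\le\Lambda\beta,\qquad\|\nabla^2Q_\beta(x+u)\|\le\Lambda\beta.\tag{2.2}$$
*If A4 also holds, then $\beta\le C\varepsilon_0^{-1}$, and such points $x$ satisfy*
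$$\beta\|c(x)\|\le C\,(1+\|\nabla Q_\beta(x)\|).\tag{2.3}$$

*Proof.* The inequality $Q_\beta(x)\le Q_\beta(x_0)$ gives $\|c(x)\|^2\le2\Delta/\beta+\varepsilon_0^2/2$. Hence the algorithm stops no later than the first $\beta_k\ge4\Delta\varepsilon_0^{-2}$, which gives the bound on $\beta$.

It follows that $Q_\beta(x_0)\le f(x_0)+2\Delta$, and this yields the first two claims in (2.2). The other two follow from $\|\nabla Q_\beta\|\le L+\beta L\|c\|$ and $\|\nabla^2Q_\beta\|\le L+\beta L^2+\beta L\|c\|$, since $\|c(x+u)\|\le\sqrt{6\Delta}+L$.

Now assume A4. If $\|c(x)\|\le R$, then $\sigma\beta\|c(x)\|\le\|\nabla Q_\beta(x)\|+L$. Otherwise $\beta\|c(x)\|\le6\Delta/R$. This proves (2.3). In particular $\|c(x_{k+1})\|\le C/\beta_k$, so $\beta\le C\varepsilon_0^{-1}$. ∎

## 3 Total evaluation complexity with an optimal second-order solver

### 3.1 Lemmas on the inner solver

The Lipschitz constant of $\nabla^2Q_\beta$ is of order $\beta$. Locally, however, the part of that size comes from a cubic form.

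**Lemma 3.1.** *Under A1 and A3, let $x\in\mathcal L$ and $\beta>0$. There is a symmetric trilinear form $T$ such that, for $\|u\|\le1$,*
$$\|\nabla^2Q_\beta(x+u)-\nabla^2Q_\beta(x)-T[u]\|\le L(1+\beta\|c(x)\|)\|u\|+4L^2\beta\|u\|^2.$$

*Proof.* Write $c,J,D$ for the constraint function and its first two derivatives at $x$, and $c_u,J_u,D_u$ for the same objects at $x+u$. Define
$$T[u,v,w]=\beta\big(\langle Ju,D[v,w]\rangle+\langle Jv,D[u,w]\rangle+\langle Jw,D[u,v]\rangle\big).$$
We have $\nabla^2\phi(x+u)=J_u^\top J_u+\langle c_u,D_u\rangle$. The bounds $\|J_u-J\|\le L\|u\|$ and $\|J_u-J-D[u]\|\le L\|u\|^2/2$ give
$$\|J_u^\top J_u-J^\top J-J^\top D[u]-D[u]^\top J\|\le2L^2\|u\|^2.$$
Moreover,
$$\langle c_u,D_u\rangle-\langle c,D\rangle-\langle Ju,D\rangle=\langle c,D_u-D\rangle+\langle c_u-c,D_u-D\rangle+\langle c_u-c-Ju,D\rangle,$$
which has norm at most $L\|c\|\|u\|+\frac32L^2\|u\|^2$. The Hessian of $f$ contributes at most $L\|u\|$. ∎

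The solver below never computes $T$. It either cancels $T$ between two trial points, or runs Newton-type steps with a fixed Hessian. If those steps fail to contract, the failure exhibits three directions on which $T$ is large, and these directions produce descent.

> **Algorithm 2 (Inner solver).** Given $F$, a point $x$ and a tolerance $\varepsilon$, set $r=1/50$ and repeat the following *round*.
>
> **1.** Compute $g=\nabla F(x)$ and $H=\nabla^2F(x)$. If $\|g\|\le\varepsilon$, return $x$. Define
> $$\mu=\frac{\varepsilon}{5r},\qquad\mu_j=2^j\mu,\qquad q(u)=g^\top u+\tfrac12u^\top Hu.$$
> Let $s$ minimize $q$ over $\|s\|\le r$. If $q(s)\le-\mu r^2/2$, set $j=0$, take the candidates $x+s/2$ and $x-s$, and go to Step 3.
>
> **2.** Define $M_j=H+2\mu_jI$ and $\|u\|_j=(u^\top M_ju)^{1/2}$. Set $z_0=x$ and $v_0=g$. For $j=0,1,\dots$, compute
> $$s_j=-M_j^{-1}v_j,\qquad z_{j+1}=z_j+s_j,$$
> $$v_{j+1}=\nabla F(z_{j+1})-\nabla F(z_j)-Hs_j,\qquad w_j=M_j^{-1}v_{j+1}.$$
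>
> **(a)** If $\|w_j\|_j>\frac14\|s_j\|_j$, set $\rho=\sqrt{\mu_j}\,r$ and
> $$a_1=5(z_j+z_{j+1}-2x),\qquad a_2=\frac{15\rho\, s_j}{\|s_j\|_j},\qquad a_3=\frac{15\rho\, w_j}{\|w_j\|_j}.$$
> Take the four candidates $x+\sum_i\xi_ia_i$ with $\xi_i=\pm1$ and $\xi_1\xi_2\xi_3=-1$, and go to Step 3.
>
> **(b)** Otherwise, if $\|\nabla F(z_{j+1})\|\le\varepsilon$, end the round: return $z_{j+1}$ if $F(z_{j+1})\le F(x)$, and halve $r$ if not.
>
> **3.** Let $y$ be the best candidate. If $F(y)\le F(x)-\mu_jr^2/7$, replace $x$ by $y$. Otherwise halve $r$.

We first check that Step 2 is well defined and short.

**Lemma 3.2.** *Suppose that Step 2 reaches the index $j$, and let $p=\|s_0\|_0$. Then*
$$M_j\succeq\mu_jI,\qquad M_0\preceq M_j\preceq2^{j+1}M_0,\qquad p\le\sqrt\mu\,r,\qquad\|s_j\|_j\le4^{-j}p.\tag{3.1}$$
*Moreover, $j\le1+\log_{16}(1+\|H\|/\mu)$.*

*Proof.* In Step 2 we have $q>-\mu r^2/2$ on the ball of radius $r$. Averaging $q$ over opposite points of its boundary gives $H\succeq-\mu I$. The matrix inequalities follow, using $M_j=M_0+2(2^j-1)\mu I$.

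The vector $u=\sqrt\mu\,r\,s_0/p$ lies in that ball. Therefore
$$-\tfrac12\mu r^2\le q(u)\le-\sqrt\mu\,rp+\tfrac12\mu r^2,$$
which gives $p\le\sqrt\mu\,r$. Since $M_{i+1}\succeq M_i$, we have $\|s_{i+1}\|_{i+1}\le\|w_i\|_i\le\frac14\|s_i\|_i$ for $i<j$. This proves (3.1).

Induction on the definition of $v_{j+1}$ gives
$$\nabla F(z_{j+1})=v_{j+1}-\sum_{i\le j}2\mu_is_i.$$
By (3.1), the sum has norm at most $2\mu r\sum_{i\ge0}(\sqrt2/4)^i\le4\mu r$. If case (a) does not occur at $j$, then
$$\|v_{j+1}\|\le\|M_j\|^{1/2}\|w_j\|_j\le(\|H\|/\mu+2^{j+1})^{1/2}\,4^{-j-1}\mu r.$$
This is at most $\mu r$ once $16^j\ge\|H\|/\mu$. In that case $\|\nabla F(z_{j+1})\|\le5\mu r=\varepsilon$, and the round ends. ∎

The next lemma is the core of the upper bound. It puts no restriction on the size of $T$.

**Lemma 3.3.** *In a given round, let $\bar\mu=\max\{\mu,-2q(s)/r^2\}$. Suppose that a symmetric trilinear form $T$ satisfies*
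$$\|\nabla^2F(x+u)-H-T[u]\|\le\omega\le\bar\mu/100\qquad\text{for all }\|u\|\le50r.\tag{3.2}$$
*Then the round does not halve $r$.*

*Proof.* Write
$$F(x+u)=F(x)+q(u)+\tfrac16T[u,u,u]+E(u).$$
On the ball of radius $50r$, the map $\nabla E$ is $\omega$-Lipschitz, $\nabla E(0)=0$, and $|E(u)|\le\omega\|u\|^2/2$. We consider the three ways in which $r$ could be halved.

*Candidates from Step 1.* Give $x+s/2$ the weight $8/9$ and $x-s$ the weight $1/9$. The cubic terms cancel, and
$$\tfrac89F(x+\tfrac s2)+\tfrac19F(x-s)-F(x)\le\tfrac13q(s)+\tfrac16\omega r^2=-\tfrac16(\bar\mu-\omega)r^2\le-\tfrac17\mu r^2.$$
So the better candidate is accepted.

In the remaining two cases $\bar\mu=\mu$, and (3.1) gives $\|z_i-x\|_0\le\frac43p$ for $i\le j+1$.

*Candidates from Step 2(a).* Let $d=\frac12(z_j+z_{j+1})-x$, so that $a_1=10d$. Then $v_{j+1}=T[d,s_j]+e$ with $\|e\|\le\omega\|s_j\|$. Taking the inner product with $w_j$ gives
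$$T[d,s_j,w_j]\ge\|w_j\|_j^2-\frac{\omega}{\mu_j}\|s_j\|_j\|w_j\|_j\ge\tfrac15\|s_j\|_j\|w_j\|_j.$$
Hence $T[a_1,a_2,a_3]\ge450\rho^2$.

By (3.1), $\|d\|_j^2\le2^{j+1}\cdot\frac{16}9\mu r^2\le4\rho^2$, so $\sum_i\|a_i\|_j^2\le850\rho^2$. Also $\sum_i\|a_i\|\le(\frac{40}3+30)r\le50r$.

Over the four sign patterns, each $\xi_i$ and each product of two distinct signs has mean zero. The mean of $F-F(x)$ over the candidates is therefore at most
$$\tfrac12\sum_ia_i^\top Ha_i-T[a_1,a_2,a_3]+1250\,\omega r^2\le(425-450+12.5)\rho^2\le-\mu_jr^2.$$
So the best candidate is accepted.

*Exit in Step 2(b).* Let $d=z_{j+1}-x$. Telescoping gives $\sum_{i\le j}v_{i+1}=\frac12T[d,d]+\nabla E(d)$. Eliminating $T$, we obtain
$$F(x+d)-F(x)\le q(d)+\tfrac13\sum_{i\le j}d^\top v_{i+1}+\omega\|d\|^2.$$
Since $\|d-s_0\|_0\le p/3$, the first term satisfies
$$q(d)\le\tfrac12\|d-s_0\|_0^2-\tfrac12p^2\le-\tfrac49p^2.$$
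Next, $d^\top v_{i+1}\le\|d\|_i\|w_i\|_i\le\frac43(\sqrt2/4)^{i+1}p^2$, so the second term is at most $p^2/4$. The third is at most $p^2/50$. Thus $F(z_{j+1})\le F(x)$, and $z_{j+1}$ is returned. ∎

**Lemma 3.4 (Inner evaluation complexity).** *Under A1–A3, Algorithm 2 with $F=Q_\beta$ and $\varepsilon=\tau$ solves a subproblem of Algorithm 1 in*
$$\mathcal O\big(\beta^{1/4}\varepsilon_1^{-3/2}+\beta^{1/3}\varepsilon_1^{-4/3}\big)$$
*oracle calls. If A4 also holds, the factor $\beta^{1/4}$ can be omitted.*

*Proof.* The point $x$ of every round satisfies $Q_\beta(x)\le Q_\beta(x_0)$. By Lemma 3.1 and (2.2), the left-hand side of (3.2) is at most
$$\omega:=C\big((1+\beta\|c(x)\|)r+\beta r^2\big)\le C\big(\sqrt\beta\,r+\beta r^2\big).\tag{3.3}$$
As $\mu=\varepsilon/(5r)$, condition (3.2) holds whenever
$$r\le r_*:=\kappa\min\{\beta^{-1/4}\varepsilon^{1/2},\ \beta^{-1/3}\varepsilon^{1/3}\},$$
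with $\kappa\le1/50$ small enough. By Lemma 3.3, $r\ge r_*/2$ throughout.

A round that accepts a candidate at index $j$ uses at most $j+6\le6\cdot2^j$ calls. It decreases $Q_\beta$ by at least $2^j\varepsilon r/35$. The total decrease is at most $3\Delta$, so these rounds use $\mathcal O(1/(\varepsilon r_*))$ calls together.

There are $\mathcal O(\log(\beta/\varepsilon))$ other rounds. Each uses $\mathcal O(\log(\beta/\varepsilon))$ calls by Lemma 3.2 and (2.2). Their total is $\mathcal O((\beta/\varepsilon)^{1/3})$, which proves the first claim.

Now assume A4. The inequality $q(-rg/\|g\|)\ge q(s)\ge-\bar\mu r^2/2$ gives $\|g\|\le(\bar\mu+\Lambda\beta)r/2$. Combining this with (2.3), the quantity $\omega$ in (3.3) is at most $C(r+\beta r^2+\bar\mu r^2)$. The same argument then applies with $r_*=\kappa\min\{\varepsilon^{1/2},\beta^{-1/3}\varepsilon^{1/3}\}$. ∎

### 3.2 Total complexity with and without the PL condition

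**Theorem 3.5 (Total evaluation complexity with Algorithm 2).** *Under A1–A3, Algorithm 1 with inner solver Algorithm 2 returns a point satisfying (2.1) after*
$$\mathcal O\big(\varepsilon_0^{-1/2}\varepsilon_1^{-3/2}+\varepsilon_0^{-2/3}\varepsilon_1^{-4/3}\big)$$
*oracle calls. If A4 also holds, it needs $\mathcal O\big(\varepsilon_1^{-3/2}\log(1/\varepsilon_0)+\varepsilon_0^{-1/3}\varepsilon_1^{-4/3}\big)$ calls.*

*Proof.* Sum the bounds of Lemma 3.4 over $\beta_k=2^k$. By Lemma 2.1, the last parameter is $\mathcal O(\varepsilon_0^{-2})$ in general and $\mathcal O(\varepsilon_0^{-1})$ under A4. The sums of positive powers of $\beta_k$ are geometric. ∎

## 4 Lower bounds for second-order methods without the PL condition

The problems in this section satisfy A1–A3 with absolute constants $L$ and $\Delta$, and have $c(x_0)=0$. Their dimension depends on the tolerances. We assume that $\varepsilon_1$ is below an absolute constant, so that the integers $N$ defined below are at least $9$.

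### 4.1 Lemmas on chains

Let $\Gamma$ be a $C^2$ function of a matrix $u$ with $N$ rows and at most three columns. We call $\Gamma$ a *chain* if, whenever the rows of $u$ after the $j$th vanish, so do all first and second partial derivatives of $\Gamma$ at $u$ that involve a row after the $(j+1)$st. The following argument is standard.

**Lemma 4.1.** *Let $\Gamma$ be a chain and $r>0$. Consider a deterministic algorithm that learns about an orthogonal matrix $U$ only through the value, gradient and Hessian of $z\mapsto\Gamma(U^\top z/r)$. There is a choice of $U$, with $Ue_1=e_1$, such that the last row of $U^\top z$ vanishes at each of the first $\lfloor(N-1)/4\rfloor$ points that the algorithm queries or returns.*

*Proof.* Fix $e_1$ as the first column. Suppose that $4k-3$ columns are fixed when the $k$th point $z$ is produced. Choose three more so that the columns of $z$ lie in the span of the first $4k$, and then one more arbitrarily. By the chain property, the answer at $z$ depends only on these $4k+1$ columns, so later choices do not alter it. We can continue while $4k+1\le N$. ∎

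We now construct the instance that is specific to penalty methods. For $u=(y,a,b)\in\mathbb R^{N\times3}$, put $y_0=1$ and $d_i=y_{i-1}-y_i$. Define
$$S(u)=\tfrac14\|a\|^2+\tfrac34\|b\|^2-b^\top y,\qquad h(u)=\big(a_i-d_i^2,\ b_i-y_i^2\big)_{i=1}^N\in\mathbb R^{2N}.$$
Where $h=0$, we have $S=\frac14\sum_i(d_i^4+3y_i^4-4y_i^3)$.

The function $S$ is invariant under $u\mapsto U^\top u$. Moreover,
$$\|h(u)\|^2=\|a\|^2+\|b\|^2+\sum_{i=1}^N\big(d_i^4-2a_id_i^2+y_i^4-2b_iy_i^2\big).\tag{4.1}$$
The first two terms are invariant too. The sum is a chain, because for $i\ge2$ its $i$th term vanishes to third order where rows $i-1$ and $i$ vanish. Thus squaring hides the quadratic terms of $h$ from a second-order oracle.

**Lemma 4.2.** *There is an absolute constant $\delta\in(0,36^{-3}]$ such that, if $0<\theta\le\delta$ and $y_N=0$, then*
$$\Big\|\nabla\Big(S+\frac1{2\theta}\|h\|^2\Big)(u)\Big\|>\delta.$$

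*Proof.* Denote the gradient by $(e^y,e^a,e^b)$, and suppose that its norm is at most $\delta$. Write $h(u)/\theta=(\lambda^a,\lambda^b)$. The components in $a_i$ and $b_i$ give
$$\lambda_i^a=\frac{2e_i^a-d_i^2}{2+\theta},\qquad\lambda_i^b=\frac{2e_i^b+2y_i-3y_i^2}{2+3\theta}.$$
Set $w_i=-2d_i\lambda_i^a$ for $i\le N$, and $w_{N+1}=0$. The component in $y_i$ reads
$$w_{i+1}-w_i=e_i^y+y_i^2+(2y_i+\theta)\lambda_i^b.$$
The right-hand side is a cubic in $y_i$ whose coefficients are within $\mathcal O(\delta)$ of those of $3y_i^2(1-y_i)$. Likewise, $w_i$ is a cubic in $d_i$ whose coefficients are within $\mathcal O(\delta)$ of those of $d_i^3$.

For $y_i\le1/2$ we have $|y_i|^3\le y_i^2(1-y_i)$ and $2y_i^2(1-y_i)\ge y_i^2$. Hence, for $\delta$ small enough,
$$|w_i-d_i^3|\le10^{-3}(1+|d_i|^3),\qquad w_{i+1}-w_i\ge y_i^2-10^{-3}\ \text{ if }y_i\le\tfrac12.\tag{4.2}$$

Let $j\le N$ be the first index with $y_j\le1/2$. Then $d_j>0$, and either $d_j\ge1/4$ or $y_j\ge1/4$. By (4.2),
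$$w_{j+1}\ge0.999\,d_j^3+y_j^2-0.002\ge0.013.$$

We claim that $w_i\ge0.012$ for $j<i\le N+1$. Suppose that this holds up to some $i\le N$. By (4.2), each of $d_{j+1},\dots,d_i$ exceeds $1/5$. So $y_{j+1},\dots,y_i$ are all below $1/2$, and at most one of them lies in $[-1/10,1/10]$. By (4.2), that index lowers $w$ by at most $0.001$, and the others raise it. Thus $w_{i+1}\ge0.012$.

The claim contradicts $w_{N+1}=0$. ∎

### 4.2 Methods with the full oracle

As a benchmark, we determine the complexity of (P) when all derivatives of the constraints up to order two are available. The upper bound is the standard regularization argument for composite problems (see Cartis et al., 2022). Its subproblems are nonconvex and nonsmooth, and their cost is not counted.

**Proposition 4.3 (Complexity with the full oracle).** *Under A1–A3, the optimal worst-case number of calls to the full oracle for a deterministic method to find an $(\varepsilon_0,\varepsilon_1)$-KKT point is $\Theta(\varepsilon_0^{-1/2}\varepsilon_1^{-3/2})$.*

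*Proof. Upper bound.* Let $\rho=4\Delta/\varepsilon_0$, $K=L(1+\rho)$ and $P=f+\rho\|c\|$. At $x$, let $\hat f$ and $\hat c$ be the second-order Taylor models. Move to $x+s$, where $s$ minimizes
$$\hat f(s)+\rho\|\hat c(s)\|+\tfrac K3\|s\|^3\qquad\text{over }\|s\|\le1.$$
Taylor's theorem gives $P(x+s)\le P(x)-\frac K6\|s\|^3$. Hence the iterates stay in $\mathcal L$ and satisfy $\|c\|\le\varepsilon_0/\sqrt2+\varepsilon_0/4\le\varepsilon_0$.

If $\|s\|<1$, the optimality of $s$ provides $\lambda$ with $\|\lambda\|\le\rho$ and
$$\|\nabla f(x+s)+J(x+s)^\top\lambda\|\le\tfrac32K\|s\|^2.$$
We stop when $\frac32K\|s\|^2\le\varepsilon_1$. Every earlier step decreases $P$ by at least $\kappa K^{-1/2}\varepsilon_1^{3/2}$, and the total decrease is at most $4\Delta$.

*Lower bound.* Carmon et al. (2020, Lemmas 1–3) construct a smooth chain $\Gamma:\mathbb R^N\to\mathbb R$ with these properties:

- $|\Gamma|\le12N$ and $\|\nabla\Gamma\|\le23\sqrt N$;
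- its second and third derivatives are bounded by absolute constants;
- $\|\nabla\Gamma(y)\|>1$ whenever $y_N=0$.

Let $r=\sqrt{\varepsilon_0\varepsilon_1}$, $N=\lfloor1/(96\varepsilon_1r)\rfloor$ and $G(z)=4\varepsilon_1r\,(\Gamma(U^\top z/r)-\Gamma(0))$, so that $|G|\le1$. Take $x_0=0$ and
$$f(t,z)=\tfrac12(t+3)^2+\varepsilon_1\sqrt{1+\|z\|^2},\qquad c(t,z)=\varepsilon_0(G(z)-t).$$
The first three derivatives of $\varepsilon_0G$ are of orders $\varepsilon_0\varepsilon_1\sqrt N$, $r$ and $1$. Thus A1–A3 hold with absolute constants.

At an $(\varepsilon_0,\varepsilon_1)$-KKT point we have $|t|\le2$, and stationarity in $t$ gives $\lambda\varepsilon_0\ge1/2$. If $(U^\top z)_N=0$, the residual in $z$ exceeds $\frac12\cdot4\varepsilon_1-\varepsilon_1=\varepsilon_1$, which is impossible. By Lemma 4.1, $\Omega(N)$ calls are needed. ∎

### 4.3 Penalty methods

**Theorem 4.4 (Exact complexity of second-order penalty methods).** *Every second-order penalty method needs*
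$$\Omega\big(\varepsilon_0^{-1/2}\varepsilon_1^{-3/2}+\varepsilon_0^{-2/3}\varepsilon_1^{-4/3}\big)$$
*oracle calls on some problem that satisfies A1–A3 and has a feasible start. The first bound of Theorem 3.5 is therefore optimal.*

*Proof.* The full oracle determines the oracle of Definition 2.1, so Proposition 4.3 gives the first term. That term dominates when $\varepsilon_0\ge\varepsilon_1$. We may therefore assume $\varepsilon_0\le\varepsilon_1$.

*The instance.* With $\delta$ from Lemma 4.2, let
$$N=\big\lfloor\tfrac13\delta^{5/3}\varepsilon_0^{-2/3}\varepsilon_1^{-4/3}\big\rfloor,\qquad r=\Big(\frac{\varepsilon_0^2}{\delta N}\Big)^{1/4}.$$
These choices give
$$Nr^4=\frac{\varepsilon_0^2}\delta,\qquad Nr\le\frac\delta{2\varepsilon_1},\qquad Nr^2\le\delta^{1/3}\le\frac1{36}.\tag{4.3}$$
The variable is $x=(t,z)\in\mathbb R\times\mathbb R^{N\times3}$, with the Frobenius norm on $z$. Write $u=(y,a,b)=U^\top z/r$, and define
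$$f(x)=\tfrac12(t+3)^2+(\|z\|^2-1)_+^4,$$
$$c(x)=\big(c_0(x),\,r^2h(u)\big),\qquad c_0(x)=\varepsilon_0\Big(t-\frac{S(u)}N\Big).$$
The start is $t_0=1/(4N)$ and $z_0=r(0,e_1,0)$. It is feasible because $Ue_1=e_1$.

The objective is convex, and $\mathcal L$ lies in a ball whose radius is an absolute constant. The constraints are quadratic. The quadratic part of $c_0$ is $-S(z)$ times $\varepsilon_0/(Nr^2)=\sqrt{\delta/N}\le1$. The linear part of $r^2h(U^\top z/r)$ has norm $\mathcal O(r)$. Its second derivative is bounded by an absolute constant, since $\|(v_iw_i)_i\|\le\|v\|\|w\|$. Hence A1–A3 hold with absolute constants.

*Location of an output.* Let $x$ satisfy (2.1). Then
$$|t-S(u)/N|\le1,\qquad\|h(u)\|^2\le\delta N\le N.$$
Put $s=\|b\|/\sqrt N$. By the Cauchy–Schwarz inequality,
$$\|y\|^2\le\sqrt N\,(\|b\|+\|h(u)\|)\le N(s+1).$$
Using $b^\top y\le\frac12(\|b\|^2+\|y\|^2)$, we obtain
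$$\frac{S(u)}N\ge\frac{\|a\|^2}{4N}+\frac{(s-1)^2}4-\frac34.\tag{4.4}$$
In particular $t\ge-2$.

Also $f(x)\le Q_\beta(x)\le f(x_0)$, which gives $t\le t_0\le1$ and hence $S(u)/N\le2$. By (4.4), $\|a\|^2\le11N$ and $s\le1+\sqrt{11}$. It follows that $\|u\|^2\le N(11+s^2+s+1)\le36N$. By (4.3), $\|z\|\le1$, so $\nabla_zf(x)=0$.

*Stationarity of an output.* Let $\nu=-\beta\varepsilon_0c_0(x)$. We have $|t+3-\nu|\le\varepsilon_1$ and $|c_0(x)|\le\varepsilon_0$. Therefore
$$\tfrac12\le\nu\le\beta\varepsilon_0^2.$$
By (4.3), $\theta=\nu/(N\beta r^4)$ lies in $(0,\delta]$. Differentiating in $z$ gives
$$\nabla_zQ_\beta(x)=\frac\nu{Nr}\,U\,\nabla\Big(S+\frac1{2\theta}\|h\|^2\Big)(u).$$
If $y_N=0$, then Lemma 4.2 and (4.3) give $\|\nabla Q_\beta(x)\|>\delta/(2Nr)\ge\varepsilon_1$. Thus every point satisfying (2.1), for any $\beta$, has $y_N\ne0$.

*Conclusion.* The functions $f$ and $c_0$ do not depend on $U$. The function $\phi$ depends on $U$ only through the chain in (4.1). By Lemma 4.1, $\Omega(N)$ calls are needed. ∎

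Comparing Theorem 4.4 with Proposition 4.3, the cost of working through the quadratic penalty is a factor of order
$$\max\{1,(\varepsilon_1/\varepsilon_0)^{1/6}\}.$$
When the two tolerances are equal, there is no loss in the order of complexity.

## 5 Total evaluation complexity and the subproblem tolerance

In this section, *gradient descent* uses the step size $1/(\Lambda\beta)$. By (2.2), each step has length at most $1$ and decreases $Q_\beta$ by at least $\|\nabla Q_\beta\|^2/(2\Lambda\beta)$. A subproblem of Algorithm 1 thus takes $\mathcal O(\beta\varepsilon_1^{-2})$ steps. Summing gives the known orders $\varepsilon_0^{-2}\varepsilon_1^{-2}$ in general and $\varepsilon_0^{-1}\varepsilon_1^{-2}$ under A4.

### 5.1 An increasing tolerance under the PL condition

> **Algorithm 3 (QPM with increasing tolerance).** Given $B\ge1$, let $K=\lceil\log_2B\rceil$. For $k\le K$, follow Algorithm 1 with $\tau=\varepsilon_1/2$. For $k>K$, use $\tau=\varepsilon_1$ and run gradient descent from $x_k$, omitting the comparison with $x_0$.

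We need two standard consequences of the PL condition.

**Lemma 5.1.** *Under A1 and A4, any $x$ with $\|c(x)\|\le R$ is within distance $2\|c(x)\|/\sigma$ of a feasible point $\bar x$. At any feasible point, the nonzero singular values of $J$ are at least $\sigma$.*

*Proof.* Let $\bar x$ minimize $\|c(\cdot)\|+\frac\sigma2\|\cdot-x\|$. It lies within the stated distance, and $\|c(\bar x)\|\le R$. If $c(\bar x)\ne0$, optimality gives $\|J^\top c\|\le\frac\sigma2\|c\|$ at $\bar x$, contrary to A4.

For the second claim, apply A4 at $\bar x+tv$ and let $t\to0$. This gives $\|J^\top Jv\|\ge\sigma\|Jv\|$ at $\bar x$, for every $v$. ∎

**Theorem 5.2 (Total evaluation complexity with increasing tolerance).** *Under A1–A4, there is a constant $C_*$ such that, if $B\ge C_*/\varepsilon_1$, each subproblem $k>K$ of Algorithm 3 takes $\mathcal O(\log(1/\varepsilon_1))$ steps. With $B=C_*/\varepsilon_1$ and gradient descent throughout, the total number of calls is*
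$$\mathcal O\Big(\frac{1}{\max\{\varepsilon_0,\varepsilon_1\}\,\varepsilon_1^{2}}+\log\frac1{\varepsilon_0}\log\frac1{\varepsilon_1}\Big).$$
*If Algorithm 2 solves the subproblems $k\le K$, the first term can be replaced by $\varepsilon_1^{-5/3}$.*

*Proof.* Suppose that the method passes iteration $K$, and let $\lambda=\beta_Kc(x_{K+1})$. By (2.3), $\|\lambda\|\le C$. Let $\mathcal B$ be the ball of radius $\kappa\varepsilon_1\le1$ around $x_{K+1}$. For $\kappa$ small and $C_*$ large,
$$\|c\|\le R\qquad\text{and}\qquad\|\nabla f+J^\top\lambda\|\le\tfrac34\varepsilon_1\qquad\text{on }\mathcal B.\tag{5.1}$$

Set $G=L+8L^3/\sigma^2$, $D=8G/\sigma^2$ and $\theta=\sigma^2/\Lambda$. We show by induction that the steps of subproblem $k>K$ have total length at most $D/\beta_k$. These bounds sum to at most $D/B$. All points used below are thus within $\mathcal O(1/B)$ of $x_{K+1}$, and they lie in $\mathcal B$ for $C_*$ large.

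Fix $k>K$ and let $\beta=\beta_k$. Since $\|\nabla Q_{\beta/2}(x_k)\|\le1$, A4 gives $\beta\|c(x_k)\|\le4L/\sigma$. By Lemma 5.1, there is a feasible $\bar x$ with $\|x_k-\bar x\|\le8L/(\sigma^2\beta)$.

Write $\bar J=J(\bar x)$. For $\|z-x_k\|\le D/\beta$, Taylor expansion gives
$$\nabla Q_\beta(z)=\nabla f(\bar x)+\beta\bar J^\top\bar J(z-\bar x)+e(z),\qquad\|e(z)\|\le C/\beta,$$
with $C$ independent of $C_*$. The component of the affine part in $\ker\bar J$ does not depend on $z$. By (5.1), its norm is at most $\frac34\varepsilon_1$.

Let $n_j$ be the orthogonal component of the affine part at the $j$th gradient iterate $z_j$. Then $\|n_0\|\le G$ and
$$n_{j+1}=n_j-\Lambda^{-1}\bar J^\top\bar J\,(n_j+e(z_j)).$$
By Lemma 5.1, $\|n_{j+1}\|\le(1-\theta)\|n_j\|+C/\beta$. For $C_*$ large, as long as the iterates remain within $D/\beta$ of $x_k$, it follows that
$$\|\nabla Q_\beta(z_j)\|\le(1-\theta)^jG+\tfrac34\varepsilon_1+\frac{2C}{\theta\beta}\le(1-\theta)^jG+\tfrac78\varepsilon_1.$$
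A step is taken only if the left-hand side exceeds $\varepsilon_1$, and it is then at most $8(1-\theta)^jG$. So the steps have total length at most $8G/(\theta\Lambda\beta)=D/\beta$, which closes the induction. Their number is $\mathcal O(\log(1/\varepsilon_1))$.

Since $\|c(x_{k+1})\|\le C/\beta_k$, there are $\mathcal O(\log(1/\varepsilon_0))$ subproblems. For $B=C_*/\varepsilon_1$, those with $k\le K$ have $\beta_k\le C/\max\{\varepsilon_0,\varepsilon_1\}$. Summing their costs, for gradient descent or by Lemma 3.4, completes the proof. ∎

The constant $C_*$ need not be known. The choice $B=\varepsilon_1^{-1}\log(1/\varepsilon_1)$ works for small $\varepsilon_1$ and costs one logarithmic factor.

### 5.2 Lower bounds for all penalty and tolerance rules

A *short-step QPM* uses any parameters $1\le\beta_0\le\beta_1\le\cdots$ and starts each subproblem from the current point or from $x_0$. It takes steps $x\mapsto x-t\nabla Q_\beta(x)$ with $0<t\le1/\|\nabla^2Q_\beta(x)\|$. All these choices, and the rule that ends a subproblem, may be adaptive.

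**Theorem 5.3 (Lower bounds with short gradient steps).** *Let $\varepsilon_1\le1/12$. On problems with at most three variables, a feasible start and absolute constants in the assumptions, a short-step QPM needs at least the following numbers of steps to reach an $(\varepsilon_0,\varepsilon_1)$-KKT point in the worst case:*

1. *$\frac1{36}\max\{\varepsilon_0,\varepsilon_1\}^{-1}\varepsilon_1^{-2}$ under A1–A4;*
2. *$\frac1{48}\varepsilon_0^{-1}\varepsilon_1^{-2}$ under A1–A4, if it never takes a step when $\|\nabla Q_\beta(x)\|\le\varepsilon_1$;*
3. *$\frac1{864}\varepsilon_0^{-2}\varepsilon_1^{-2}$ under A1–A3.*

Part 2 covers every tolerance that is at least $\varepsilon_1$, including the feasibility-aware tolerances of Goyens and Grapiglia (2026).

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,8]$ with $-1\le\psi'\le0$, $\psi'=-1$ on $[0,6]$, and $\psi'=0$ outside $[-1,7]$. For $0<\eta\le\min\{1,\varepsilon_1/\varepsilon_0\}$, put $a=1+\eta\psi$ and $\gamma=\varepsilon_1+2\eta\varepsilon_0\le3\varepsilon_1$. Consider
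$$f(y,z)=-\gamma y+(y-1/\varepsilon_1)_+^4-a(y)z+\tfrac12z^2,\qquad c(y,z)=z,\qquad x_0=0.$$
Assumptions A1–A4 hold with absolute constants. The gradient of $Q_\beta$ has components
$$g_y=-\gamma+4(y-1/\varepsilon_1)_+^3-\eta\psi'(y)z,\qquad g_z=(1+\beta)z-a(y).$$
If $|z|\le\varepsilon_0$ and $y\le1/\varepsilon_1$, then $g_y<-\varepsilon_1$. So every $(\varepsilon_0,\varepsilon_1)$-KKT point has $y>1/\varepsilon_1$.

Since $t\le1/(1+\beta)$, each step moves $z$ toward $\zeta=a(y)/(1+\beta)$ without overshooting. Hence $0\le z\le9$, and each step raises $y$ by at most $t\gamma$.

Suppose that $y\le6$ as long as $1+\beta\le B$. The method then needs at least
$$\Big(\frac1{\varepsilon_1}-6\Big)\frac B\gamma\ge\frac B{6\varepsilon_1^2}\tag{5.2}$$
steps. We now find such levels $B$, following the iterates from the latest start at $x_0$.

*Part 1.* Take $\eta=\min\{1,\varepsilon_1/\varepsilon_0\}$ and $B=\eta/(2\gamma)\ge1/(6\max\{\varepsilon_0,\varepsilon_1\})$. While $z<\gamma/\eta$, we have $g_z\le-1/2$. Thus $y\le2\gamma z\le18\gamma\le6$, up to and including the first iterate with $z\ge\gamma/\eta$.

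Afterwards $z\ge\gamma/\eta$ persists, because $\zeta\ge2\gamma/\eta$. Then $y$ cannot increase from a point of $[0,6]$, and it increases by at most $\gamma$ from a negative value. So $y\le6$, and (5.2) applies.

*Part 2.* Take $\eta=\varepsilon_1$ and $B=1/(8\varepsilon_0)$. Now $a\le2$, so $z\le1$. While $y\in[0,6]$,
$$-g_y=\varepsilon_1(1+2\varepsilon_0-z)>0.$$
Thus $y$ increases and $\zeta$ does not. Consequently $z$ first rises and then falls, so $\sqrt z$ has total variation at most $2$. It suffices to prove that each step $(y,z)\mapsto(y^+,z^+)$ satisfies
$$y^+-y\le3\,|\sqrt{z^+}-\sqrt z|.$$

If $g_z\le-1/2$, then $y^+-y\le2\gamma(z^+-z)$, and the inequality follows. Otherwise $z>\zeta/2\ge4\varepsilon_0$. This gives $z^+\le2z$ and $|g_y|\le\varepsilon_1(1-z/2)$. A step is taken only if $g_y^2+g_z^2>\varepsilon_1^2$, so $g_z^2\ge\frac34\varepsilon_1^2z$. Therefore
$$y^+-y\le t\varepsilon_1\le\frac{2\,|z^+-z|}{\sqrt{3z}}\le\frac{2(1+\sqrt2)}{\sqrt3}\,|\sqrt{z^+}-\sqrt z|\le3\,|\sqrt{z^+}-\sqrt z|.$$
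Again $y\le6$, and (5.2) applies.

*Part 3.* Take the objective of Part 1 for the feasibility tolerance $1/12$, so that $B=2$. Add $\frac12w^2$ to it, and use the constraints $c=(12\varepsilon_0z,\,w)$.

The variables $(y,z)$ evolve as in Part 1 with penalty parameter $\beta'=144\varepsilon_0^2\beta$. That argument only used the positivity of the parameter, so $y\le6$ while $\beta'\le1$. After that, the curvature in $w$ forces $t\le1/\beta<144\varepsilon_0^2$. Each step then raises $y$ by at most $432\varepsilon_0^2\varepsilon_1$, while $y$ must still rise by at least $1/(2\varepsilon_1)$. ∎

## Conclusions

Without a constraint qualification, the exact complexity of deterministic second-order penalty methods is $\Theta(\varepsilon_0^{-1/2}\varepsilon_1^{-3/2}+\varepsilon_0^{-2/3}\varepsilon_1^{-4/3})$. Despite the ill-conditioning of its subproblems, QPM with a suitable solver is an optimal second-order method when $\varepsilon_0\ge\varepsilon_1$. For smaller $\varepsilon_0$, no penalty method can avoid losing a factor of order $(\varepsilon_1/\varepsilon_0)^{1/6}$.

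Under the PL condition, worst-case analysis favors an increasing tolerance. A loose early tolerance can postpone a long descent until the penalty parameter is large and the steps are short. This does not contradict the savings that loose tolerances give on particular problems.

Three questions remain open here. Theorem 4.4 does not cover randomized solvers. Theorem 5.3 does not cover line searches that take longer steps. We have not determined the optimal second-order rate of QPM under the PL condition.
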